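\documentclass[12pt]{article}
\usepackage[top=27mm, bottom=27mm, left=22mm, right=22mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Llin}{\Lambda_{\mathrm{lin}}}

\begin{document}
\title{The optimal list size of linear codes in high-noise list-decoding and list-recovery over a fixed field, and related results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic problem in list-decoding and list-recovery is to measure what is lost by requiring a code to be linear. We determine the loss in list size when the field $\F_q$ and the input list size $\ell<q$ are fixed and the radius $1-\ell/q-\eps$ approaches its largest possible value. As $\eps\to0$, the smallest list size of a family of linear codes of positive rate is
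$$(1+o(1))\,\frac{\ell(q-\ell)(q-1)}{q^2\eps^2}.$$
This is the value of the Johnson bound for the Hadamard code. If the list size is smaller by any constant factor, then \emph{every} linear code has dimension bounded independently of its length. If it is larger by any constant factor, then rate $\Omega(\eps^2)$ is achievable. Nonlinear codes have a strictly smaller leading constant for all $q$ and $\ell$. For list-decoding with $q\ge4$, there are radii and list sizes at which nonlinear codes attain almost a $1-\frac{2\ln q}{q-1}$ fraction of the capacity while linear codes have bounded size. Hence Elias's random coding bound, which binary linear codes attain, fails for linear codes over each of these fields.

We also obtain polynomial gaps when the field grows. At radius $1-\alpha$, positive-rate linear codes with list size $O(\ell/\alpha)$ require $q=\Omega(\ell/\alpha^2)$, and this is tight, whereas $q\ge\ell/\alpha^{1.01}$ suffices for nonlinear codes when $\alpha$ is small. Lastly, at list-decoding radius $1-\frac1{2\sqrt q}$ the optimal list size of positive-rate linear codes is $\Theta(q)$ for square $q$, but $O(q^{7/8})$ for prime $q$.
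\end{abstract}

\section{Introduction}

List-decoding, which goes back to Elias \cite{Eli57} and Wozencraft \cite{Woz58}, allows a decoder to return a few candidates for the transmitted codeword. In list-recovery the input of the decoder is also ambiguous, and consists of several candidate symbols for each coordinate. The main combinatorial problem in both models is to find the best trade-off between the radius, the list size and the rate. Since most codes in use are linear, one would like to know this trade-off for linear codes as well. In this paper we find the asymptotically optimal list size of linear codes over a fixed field when the noise is close to the largest that can be tolerated.

We first recall the definitions. A {\it code} of length $n$ is a subset $C\subseteq\F_q^n$, and its {\it rate} is $\log_q(|C|)/n$. It is {\it linear} if it is an $\F_q$-subspace.

\begin{definition}
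A code $C\subseteq\F_q^n$ is {\it $(r,\ell,L)$ list-recoverable} if for all sets $S_1,\ldots,S_n\subseteq\F_q$ of size at most $\ell$, no more than $L$ codewords $c$ satisfy $|\{j:c_j\notin S_j\}|\le rn$. When $\ell=1$ the code is called {\it $(r,L)$ list-decodable}.
\end{definition}

Throughout, $1\le\ell<q$ and $L\ge1$ are integers, and we write
$$\theta=\frac{\ell}{q},\qquad \sigma^2=(q-1)\theta(1-\theta)=\frac{\ell(q-\ell)(q-1)}{q^2}.$$
Positive rate with bounded list size is possible only for $r<1-\theta$. In this range the capacity is $\capa(r)=D(1-r\,\|\,\theta)/\ln q$, where $D(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. Let $\Lambda(q,\ell,r)$ be the smallest $L$ for which there are arbitrarily long $(r,\ell,L)$ list-recoverable codes with rate bounded away from zero. Let $\Llin(q,\ell,r)$ be the same quantity for linear codes.

\paragraph{Linear versus nonlinear codes.} Elias \cite{Eli91} showed that random codes of rate $\capa(r)-1/L$ are $(r,L)$ list-decodable, and asked whether linear codes need larger lists. Guruswami, H{\aa}stad, Sudan and Zuckerman \cite{GHSZ} proved that binary linear codes attain the same rate. Over larger fields, Guruswami, H{\aa}stad and Kopparty \cite{GHK} obtained rate $\capa(r)-O_{q,r}(1/L)$. For fixed $q$ and $r$ the list size of random linear codes near capacity is now known very precisely \cite{Sil26,YZ26}. On the other hand, it was recently shown that \emph{random} linear codes do not always satisfy Elias's bound, and that the cost in list size can be polynomial \cite{RLC26}.

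We are interested in limitations that apply to \emph{all} linear codes. Strong ones are known for list-decoding from erasures \cite{Gur03}, and for list-recovery at radius $1-R-\gamma$, where linear codes of rate $R$ need list size $\ell^{\Omega(R/\gamma)}$ \cite{LS25}. The latter bound is vacuous for $\ell=1$. For list-decoding from errors, Goldberg, Shangguan and Tamo \cite{GST} used sparse hypergraphs to construct nonlinear codes that are larger than every linear code with the same parameters. Their alphabet is large compared with the length, and the gain is a factor smaller than $q$, that is, less than one symbol. Their result is the starting point of this paper. In the separations below the alphabet does not depend on the length, and the gain is exponential in the length.

\subsection{Summary of main results}

\paragraph{The list size of linear codes over a fixed field.} Consider the radius $r=1-\theta-\eps$ with $\eps\to0$. Here the order of magnitude of the list size is $1/\eps^2$. For list-decoding, the lower bound is due to Blinovsky \cite{Bli86} and to Guruswami and Vadhan \cite{GV}, and Wootters \cite{Woo13} showed that random linear codes of rate $\Omega_q(\eps^2)$ have list size $O(1/\eps^2)$. For arbitrary codes, the leading constant follows from the zero-rate threshold of Blinovsky \cite{Bli86} and of Resch, Yuan and Zhang \cite{RYZ}. Our main theorem gives the leading constant for linear codes.

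\begin{theorem}\label{thm:main}
Fix a prime power $q$, an integer $1\le\ell<q$ and $\delta\in(0,1)$. Let $r=1-\theta-\eps$.
\begin{enumerate}
\item[(a)] If $\eps>0$ is sufficiently small in terms of $q,\ell,\delta$, and $L\le(1-\delta)\sigma^2/\eps^2$, then every linear $(r,\ell,L)$ list-recoverable code, of any length, has dimension less than $48\sigma^2/(\delta^2\eps^4)$.
\item[(b)] If $0<\eps<1-\theta$ and $L\ge(1+\delta)\sigma^2/\eps^2$, then for every sufficiently large $n$ there is a linear $(r,\ell,L)$ list-recoverable code of length $n$ and rate at least $\delta^2\eps^2/(256\sigma^2\ln q)$.
\end{enumerate}
In particular, $\Llin(q,\ell,r)=(1+o(1))\sigma^2/\eps^2$ as $\eps\to0$.
\end{theorem}

The capacity is of order $\eps^2$. Thus a change of the list size by a factor arbitrarily close to one takes linear codes from bounded size to a constant fraction of the capacity. The main work is in part (a). Part (b) follows the symmetrization method of \cite{Woo13,RW14}, with attention to the leading constant.

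\paragraph{The cost of linearity.} Let $\mu_{q,\ell}$ be the expected sum of the $\ell$ largest among $q$ independent standard normal variables.

\begin{corollary}\label{cor:ratio}
For every prime power $q$ and $1\le\ell<q$,
$$\lim_{\eps\to0}\frac{\Llin(q,\ell,1-\theta-\eps)}{\Lambda(q,\ell,1-\theta-\eps)}=\frac{q\sigma^2}{\mu_{q,\ell}^2}>1.$$
For $\ell=1$ the limit equals $\pi/2$ when $q=2$, and is $(1+o(1))\frac{q}{2\ln q}$ as $q\to\infty$.
\end{corollary}

The nonlinear codes that achieve the separation can have rate close to the capacity.

\begin{corollary}\label{cor:capacity}
Fix $q,\ell$ and a number $0<c<1-\frac{2}{q-1}\ln\binom q\ell$. For every $r<1-\theta$ sufficiently close to $1-\theta$ there is an $L$ with the following two properties. Linear $(r,\ell,L)$ list-recoverable codes have bounded size, and there are $(r,\ell,L)$ list-recoverable codes of rate at least $c\cdot\capa(r)$ and of every large length.

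Moreover, if $\ell=1$ and $q\ge4$, then $L$ can be chosen so that $\capa(r)-1/L>0$.
\end{corollary}

By the last assertion, the theorem of \cite{GHSZ} does not extend to any field with at least four elements, and the constant of \cite{GHK} cannot be made independent of both $q$ and $r$, whichever linear codes are used.

\paragraph{Polynomial gaps over large fields.} We next let $q$ grow, and write the radius as $1-\alpha$.

\begin{theorem}\label{thm:large}
Let $q$ be a prime power and $\ell/q\le\alpha\le2^{-7}\sqrt{\ell/q}$. If $L<2^{-22}\ell^2/(\alpha^3q)$, then every linear $(1-\alpha,\ell,L)$ list-recoverable code has dimension less than $3(L+1)/\alpha^2$.
\end{theorem}

It follows that the field size needed by positive-rate linear codes with list size $O(\ell/\alpha)$ is $\Theta(\ell/\alpha^2)$. For nonlinear codes $\ell/\alpha^{1+\gamma}$ is enough, for any fixed $\gamma>0$ and small $\alpha$ (see Corollary \ref{cor:alphabet}). At the critical field size the answer depends on the arithmetic of the field.

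\begin{theorem}\label{thm:arith}
Let $r=1-\frac1{2\sqrt q}$. As $q\to\infty$, we have $\Llin(q,1,r)=\Theta(q)$ if $q$ is a square, and $\Llin(q,1,r)=O(q^{7/8})$ if $q$ is a prime. In both cases $\Lambda(q,1,r)=O(\sqrt q)$.
\end{theorem}

\paragraph{Methods and related constructions.} We show that any large list in the Hadamard code can be copied into every linear code of large dimension. Theorem \ref{thm:main}(a) then requires lists in the Hadamard code that asymptotically meet the Johnson bound. The tightness of Johnson-type bounds for this code was studied by Goldreich, Rubinfeld and Sudan \cite{GRS}. To get the exact constant one needs, when $\ell=1$, a function whose Fourier weight lies almost entirely on positive coefficients of one prescribed size. Quadratic forms, used as in the theory of bent and perfect nonlinear functions \cite{Nyb91}, give this only for sizes close to powers of $q$. Our main tool (Lemma \ref{lem:equalize}) splits each Fourier coefficient into many pieces, with separate control of the size and the sign for each coefficient. We apply it twice, first to pass from powers of $q$ to all sizes, and then to pass from $\ell=1$ to all $\ell$.

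Over large fields we use point--line configurations of known types, namely Elekes's grid \cite{Ele02} and a subfield example. For $\ell=1$, closely related examples appear in \cite{GRS} and in the lower bounds for linear hashing of Alon et al.\ \cite{ADMPT}. Our contribution there is their consequence for all linear codes. The bound for prime fields uses the incidence theorem of Stevens and de Zeeuw \cite{SdZ}.

\begin{remark}
All of our separations are at high noise, where the capacity itself is small. We make no claim about unique decoding, or about the growth of the list size when $r$ is fixed and the rate tends to the capacity.
\end{remark}

\subsection{Organization}
Section \ref{sec:prelim} collects notation and known facts. In Section \ref{sec:transfer} we reduce lower bounds for all linear codes to the Hadamard code, and in Section \ref{sec:hadamard} we construct the required lists. Theorem \ref{thm:main} and its corollaries are proved in Section \ref{sec:fixed}, and Theorems \ref{thm:large} and \ref{thm:arith} in Section \ref{sec:large}.

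\section{Preliminaries and notations}\label{sec:prelim}

The letters $V$ and $W$ denote finite-dimensional vector spaces over $\F_q$. A {\it form} on $V$ is an element of the dual space $V^*$. Probabilities over finite sets are uniform. We fix a nontrivial additive character $\chi$ of $\F_q$.

An {\it $\ell$-assignment} on $V$ is a map $T$ that sends each $v\in V$ to a set $T(v)\subseteq\F_q$ of size exactly $\ell$. The {\it agreement} of a form $s$ with $T$ is $\Pr_v[s(v)\in T(v)]$, and its {\it bias} is
$$b_T(s)=\frac{\Pr_v[s(v)\in T(v)]-\theta}{1-\theta}.$$
The forms on $V$ are the codewords of the Hadamard code, and $T$ is an input to its list-recovery problem. We identify a function $f:V\to\F_q$ with the $1$-assignment $v\mapsto\{f(v)\}$, so that $b_f$ is defined with $\theta=1/q$.

A map $G:W\to V$ is {\it homogeneous} if $G(aw)=aG(w)$ for all $a\in\F_q\setminus\{0\}$ and $w\in W$. We say that an $\F_q$-valued random variable $Z$ is a {\it $\beta$-noise} if
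$$\Pr[Z=z]=\beta\cdot\mathbf 1[z=0]+\frac{1-\beta}{q}\qquad\text{for all }z\in\F_q.$$
Here $\beta$ may be negative. Note that a $\beta$-noise satisfies $\E\chi(Z)=\beta$.

\begin{lemma}\label{lem:noise}
If $f:W\to\F_q$ is homogeneous and $t\in W^*$, then $f(w)-t(w)$ and its negative are $b_f(t)$-noises. In particular, $b_f(t)=\E_w\chi(f(w)-t(w))$. The sum of a $\beta$-noise and an independent $\beta'$-noise is a $\beta\beta'$-noise.
\end{lemma}
\begin{proof}
The function $f-t$ is homogeneous, so it takes all nonzero values equally often. This gives the first two assertions. The last follows by convolving the two distributions.
\end{proof}

We need two known results on arbitrary codes. The first is the random coding bound, which for $\ell=1$ is that of \cite{Eli91}.

\begin{lemma}\label{lem:random}
Let $r<1-\theta$ and $0<R<\capa(r)-\frac1{L+1}\log_q\binom q\ell$. For every large $n$ there is an $(r,\ell,L)$ list-recoverable code of length $n$ and rate at least $R$.
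\end{lemma}
\begin{proof}
Choose $L\lceil q^{Rn}\rceil$ words independently at random. By the Chernoff bound, a word misses $n$ given $\ell$-sets in at most $rn$ coordinates with probability at most $q^{-\capa(r)n}$. Take a union bound over the $\binom q\ell^n$ choices of the sets and over all choices of $L+1$ words. With probability $1-o(1)$, no $L+1$ of the words are this close to the same sets. In that event no word is chosen more than $L$ times, so at least $q^{Rn}$ of them are distinct.
\end{proof}

\begin{theorem}[Resch, Yuan, Zhang \cite{RYZ}; Blinovsky \cite{Bli86} for $q=2$]\label{thm:RYZ}
Draw $N=L+1$ independent uniform elements of $\F_q$, and let $a_N$ be the expected fraction of the draws that belong to the $\ell$ most frequent symbols. If $r<1-a_N$, then there are $(r,\ell,L)$ list-recoverable codes of positive rate. If $r>1-a_N$, then all such codes have size bounded independently of their length.
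\end{theorem}

\section{From the Hadamard code to all linear codes}\label{sec:transfer}

The following lemma is the only place in our lower bounds where linearity is used. The dimension it requires does not depend on $\dim V$.

\begin{lemma}\label{lem:transfer}
Suppose that $N\ge2$ distinct forms on $V$ each have agreement at least $\alpha$ with an $\ell$-assignment $T$, and let $0<\xi<\alpha$. Then every linear $(1-\alpha+\xi,\ell,N-1)$ list-recoverable code has dimension less than $3N/\xi^2$.
\end{lemma}

\begin{proof}
Let $s_1,\ldots,s_N$ be the forms, and put $\tau=\xi^2/N$. Let $C\subseteq\F_q^n$ be a linear code of dimension at least $3/\tau$.

If a generator matrix of $C$ has more than $\tau n$ nonzero columns that are proportional to each other, replace $C$ by the subcode that vanishes on these coordinates. This lowers the dimension by one and creates more than $\tau n$ new zero columns, so it can be repeated fewer than $1/\tau$ times. We end with a subcode of dimension $k\ge2/\tau\ge2N$. Its generator matrix has columns $g_1,\ldots,g_n\in\F_q^k$, and each one-dimensional subspace contains at most $\tau n$ nonzero columns.

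Choose a uniformly random linear map $\pi:\F_q^k\to V$, and consider the codewords
$$c^i=\big(s_i(\pi g_1),\ldots,s_i(\pi g_n)\big),\qquad i=1,\ldots,N.$$
Let $S_j=T(\pi g_j)$ if $g_j\ne0$, and $S_j=\{0\}$ otherwise. Let $A_i$ be the number of $j$ with $c^i_j\in S_j$. Since $\pi g_j$ is uniform when $g_j\ne0$, we have $\E A_i\ge\alpha n$. Linearly independent columns have independent images, and there are at most $\tau n^2$ ordered pairs of proportional nonzero columns. Hence $\Var A_i\le\tau n^2/4$, and Chebyshev's inequality gives
$$\Pr[A_i<(\alpha-\xi)n]\le\frac{\tau}{4\xi^2}=\frac1{4N}.$$
For $i\ne i'$ we have $c^i=c^{i'}$ only if $(s_i-s_{i'})\circ\pi=0$, which has probability $q^{-k}\le N^{-2}$. So with probability at least $1/4$ the $N$ codewords are distinct, and each misses the sets $S_j$ in at most $(1-\alpha+\xi)n$ coordinates. Thus $C$ is not $(1-\alpha+\xi,\ell,N-1)$ list-recoverable.
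\end{proof}

\section{The Johnson bound is asymptotically tight for the Hadamard code}\label{sec:hadamard}

The Johnson bound states that at most $\sigma^2/\eps^2$ forms have agreement at least $\theta+\eps$ with a given $\ell$-assignment (it follows from \eqref{eq:second} and \eqref{eq:cs} below). In this section we prove a matching lower bound.

\begin{theorem}\label{thm:hadamard}
Fix $q$, $1\le\ell<q$ and $\delta\in(0,1)$. For every sufficiently small $\eps>0$ there is an $\ell$-assignment, on some space over $\F_q$, with which at least $(1-\delta)\sigma^2/\eps^2$ forms have agreement at least $\theta+\eps$.
\end{theorem}

The building blocks of the proof are the following maps.

\begin{definition}
Let $V\ne\{0\}$, and let $\beta\ne0$ and $\kappa>0$ be real numbers. A {\it $(\beta,\kappa)$-spreader into $V$} is a homogeneous map $G:W\to V$ such that for every nonzero $u\in V^*$, at least $\kappa/\beta^2$ forms $t\in W^*$ satisfy
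$$b_{u\circ G}(t)/\beta\ge1.$$
We call these forms {\it good} for $u\circ G$. A spreader into $\F_q$ is called {\it scalar}.
\end{definition}

By Parseval's identity $\kappa\le1$, and we will want $\kappa$ close to $1$. Since $b_{af}(at)=b_f(t)$ for $a\ne0$, for a scalar spreader it is enough to check the case where $u$ is the identity. We will use two simple properties. The first follows from Lemma \ref{lem:noise}, and the second from the definition.
\begin{enumerate}
\item[(P1)] If $G$ and $G'$ are $(\beta,\kappa)$- and $(\beta',\kappa')$-spreaders into $V$, then their {\it sum} $(w,w')\mapsto G(w)+G'(w')$ is a $(\beta\beta',\kappa\kappa')$-spreader.
\item[(P2)] If $0<\beta\le\beta'$, then a $(\beta',\kappa)$-spreader is also a $(\beta,\kappa(\beta/\beta')^2)$-spreader.
\end{enumerate}

\subsection{Spreaders from quadratic forms}

\begin{lemma}\label{lem:quadric}
Let $d\ge\dim V\ge1$ and $Q=q^d$. For either choice of sign there is a $\big(\pm\frac1Q(1-\frac1Q),(1-\frac1Q)^3\big)$-spreader into $V$.
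\end{lemma}

\begin{proof}
Let $K=\F_Q$, let $\Tr:K\to\F_q$ be the trace, and put $\psi=\chi\circ\Tr$. Define a quadratic form $P:K^2\to K$ as follows. For the sign $+$ take $P(y_1,y_2)=y_1y_2$. For the sign $-$ identify $K^2$ with $\F_{Q^2}$ and let $P$ be the norm to $K$, which takes each nonzero value $Q+1$ times. In both cases the bilinear form $\langle y,z\rangle=P(y+z)-P(y)-P(z)$ is nondegenerate, and
\begin{equation}\label{eq:gauss}
\E_{y\in K^2}\,\psi(cP(y))=\pm1/Q\qquad\text{for all }c\in K\setminus\{0\}.
\end{equation}
Fix a surjective $\F_q$-linear map $\pi:K\to V$. On $W=K\times K^2$ define
$$G(\lambda,y)=\pi\big(P(y)/\lambda\big)\ \text{ for }\lambda\ne0,\qquad G(0,y)=0.$$
This map is homogeneous. For a nonzero $u\in V^*$ there is a $\gamma\ne0$ with $u(\pi x)=\Tr(\gamma x)$ for all $x\in K$. The $Q^2-1$ forms
$$t_z(\lambda,y)=\Tr\big(\gamma(\langle y,z\rangle-\lambda P(z))\big),\qquad z\in K^2\setminus\{0\},$$
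are distinct by nondegeneracy. If $\lambda\ne0$, then
$$u(G(\lambda,y))-t_z(\lambda,y)=\Tr\big(\gamma P(y-\lambda z)/\lambda\big),$$
and by \eqref{eq:gauss} the average over $y$ of $\chi$ of this expression is $\pm1/Q$. For $\lambda=0$ the corresponding average is $\E_y\psi(-\gamma\langle y,z\rangle)=0$. By Lemma \ref{lem:noise}, $b_{u\circ G}(t_z)=\pm\frac1Q(1-\frac1Q)$. Finally, $(Q^2-1)\cdot\frac1{Q^2}(1-\frac1Q)^2\ge(1-\frac1Q)^3$.
\end{proof}

\subsection{Equalizing the biases}

In the next lemma one spreader is attached to each of the forms $s_1,\ldots,s_M$. The $i$th spreader multiplies the bias of every one of these forms \emph{except} $s_i$ by $\beta_i$. Up to a common factor, the total effect is to divide the bias of each $s_i$ by $\beta_i$.

\begin{lemma}\label{lem:equalize}
Let $T$ be an $\ell$-assignment on $V$, and let $s_1,\ldots,s_M$ be distinct forms with nonzero biases $b_i=b_T(s_i)$. For $1\le i\le M$ let $G_i:W_i\to V$ be a $(\beta_i,\kappa)$-spreader, where $\beta_i$ has the sign of $b_i$. Let $G_0:W_0\to\F_q$ be a $(\beta_0,\kappa)$-spreader such that $B:=\beta_0\beta_1\cdots\beta_M>0$. Then there is an $\ell$-assignment $T'$ with respect to which at least
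$$\frac{\kappa^M}{B^2}\sum_{i=1}^M\beta_i^2\quad\text{forms have bias at least}\quad B\cdot\min_{1\le i\le M}\frac{b_i}{\beta_i}.$$
If $T$ is a homogeneous function, then so is $T'$.
\end{lemma}

\begin{proof}
On $V\times W_0\times\cdots\times W_M$ define
$$T'(v,w_0,\ldots,w_M)=T\Big(v+\sum_{j=1}^MG_j(w_j)\Big)+G_0(w_0)-\sum_{j=1}^Ms_j(G_j(w_j)),$$
where adding a scalar to a set means translating the set. The assertion on homogeneity is clear.

Fix $1\le i\le M$. Choose a form $t_0$ that is good for $G_0$. For each $j\ne i$ with $1\le j\le M$, the form $s_i-s_j$ is nonzero, and we choose a form $t_j$ that is good for $(s_i-s_j)\circ G_j$. Consider
$$s(v,w_0,\ldots,w_M)=s_i(v)+t_0(w_0)+\sum_{j\ne0,i}t_j(w_j).$$
The vector $v'=v+\sum_{j\ge1}G_j(w_j)$ is uniform and independent of $w_0,\ldots,w_M$. The value of $s$ lies in $T'(v,w_0,\ldots,w_M)$ if and only if $s_i(v')+Z\in T(v')$, where
$$Z=\big(t_0-G_0\big)(w_0)+\sum_{j\ne0,i}\big(t_j-(s_i-s_j)\circ G_j\big)(w_j).$$
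By Lemma \ref{lem:noise} and the choice of the $t_j$, the variable $Z$ is a $\beta$-noise with $\beta=cB/\beta_i$ for some $c\ge1$. Hence the agreement of $s$ with $T'$ is $\beta\Pr[s_i(v')\in T(v')]+(1-\beta)\theta$. As $B$ and $b_i/\beta_i$ are positive,
$$b_{T'}(s)=\beta b_i\ge B\,b_i/\beta_i.$$
For this $i$ the number of choices is at least $\prod_{0\le j\le M,\,j\ne i}\kappa/\beta_j^2=\kappa^M\beta_i^2/B^2$. Different choices of $i$ and of the $t_j$ give different forms $s$, and the lemma follows by summing over $i$.
\end{proof}

\subsection{Spreaders with arbitrary small bias}

Lemma \ref{lem:quadric} only provides values of $|\beta|$ that are close to powers of $q$. We now remove this restriction.

\begin{proposition}\label{prop:all}
For every $V\ne\{0\}$ and $\kappa\in(0,1)$ there is a $\beta^*>0$ such that a $(\beta,\kappa)$-spreader into $V$ exists for every real $\beta$ with $0<|\beta|\le\beta^*$.
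\end{proposition}

The key step is that one can move away from a power of $q$ by a relative amount $\eta$ while losing only $O(\eta^2)$ in $\kappa$.

\begin{claim}\label{claim:drift}
Let $\eta=q^{-m}$ with $m\ge2$. There are a positive integer $h$ and a number $\rho\in[1-2\eta,1-\eta]$ for which a scalar $(\rho q^{-h},1-4\eta^2)$-spreader exists.
\end{claim}

\begin{proof}
On $V=\F_q^m\times\F_q$ let $f(x,z)=z$ if $x=0$, and $f(x,z)=0$ otherwise. This function is homogeneous, and
$$\chi(f(x,z))=1+\mathbf 1[x=0](\chi(z)-1)=1+\eta\sum_{a\in\F_q^m}\big(\chi(a\cdot x+z)-\chi(a\cdot x)\big).$$
So exactly $M=2/\eta$ forms have nonzero bias. The zero form has bias $b_1=1-\eta$, and the others have biases $b_2,\ldots,b_M\in\{\eta,-\eta\}$.

Let $Q=q^d$ with $d\ge m+1$. Apply Lemma \ref{lem:equalize} with spreaders from Lemma \ref{lem:quadric} over the fields of sizes $Q$ and $Q/\eta$, so that $\kappa=(1-1/Q)^3$ and
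$$|\beta_0|=\beta_1=\frac1Q\Big(1-\frac1Q\Big),\qquad|\beta_i|=\frac\eta Q\Big(1-\frac\eta Q\Big)\quad(2\le i\le M),$$
with the signs that the lemma requires. Then $b_i/\beta_i\ge(1-\eta)Q$ for every $i\ge1$. We obtain a scalar $(\beta',\kappa')$-spreader with
$$\beta'=(1-\eta)QB,\qquad\kappa'=\kappa^M(1-\eta)^2Q^2\sum_{i=1}^M\beta_i^2.$$
Here $\beta'=\rho q^{-h}$, where $h=d+(M-1)(d+m)$ and $\rho=(1-\eta)(1-\frac1Q)^2(1-\frac\eta Q)^{M-1}$. As $d\to\infty$, the number $\rho$ tends to $1-\eta$ from below, and
$$\kappa'\to(1-\eta)^2\big(1+(M-1)\eta^2\big)=(1-2\eta+\eta^2)(1+2\eta-\eta^2)=1-(2\eta-\eta^2)^2>1-4\eta^2.$$
Any sufficiently large $d$ therefore proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Suppose first that $V=\F_q$ and $\beta>0$. Take $\eta,h,\rho$ from Claim \ref{claim:drift}, and put $J=\lceil\eta^{-1}\ln q\rceil$, so that $\rho^J\le1/q$. Given a small $\beta$, let $x=\beta/(1-\eta)$, and let $a$ be the integer with $q^{-a-1}<x\le q^{-a}$. Let $j$ be the largest integer with $\rho^jq^{-a}\ge x$. Then $0\le j<J$ and $\rho^jq^{-a}<x/\rho$. If $\beta$ is small enough in terms of $\eta$ and $h$, the integer $d=a-hj$ satisfies $q^{-d}\le\eta$.

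Take the sum of $j$ copies of the spreader from the claim and one positive spreader from Lemma \ref{lem:quadric} with $Q=q^d$. By (P1) it is a $(\beta',(1-4\eta^2)^J(1-\eta)^3)$-spreader, where
$$\beta\le\beta'=\rho^jq^{-a}(1-q^{-d})\le\frac{\beta}{(1-\eta)(1-2\eta)}.$$
By (P2) it is a $(\beta,(1-4\eta^2)^J(1-\eta)^5(1-2\eta)^2)$-spreader. Since $J\eta^2\to0$ as $\eta\to0$, the second parameter exceeds $\kappa$ once $\eta$ is small enough. This settles the first case.

Next let $V$ be arbitrary and $\beta>0$. Let $v_1,\ldots,v_p$ be representatives of the one-dimensional subspaces of $V$. Every nonzero $u\in V^*$ is nonzero on exactly $H=q^{\dim V-1}$ of them. For small $\beta$ the first case gives a scalar $(\beta^{1/H},\kappa^{1/H})$-spreader $g$. Put
$$G(w_1,\ldots,w_p)=\sum_{i=1}^pg(w_i)v_i.$$
Then $u\circ G$ is a sum of $H$ nonzero multiples of $g$ in separate variables. As in (P1), it follows that $G$ is a $(\beta,\kappa)$-spreader.

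Finally, for negative $\beta$, fix one negative spreader into $V$ from Lemma \ref{lem:quadric} with $(1-1/Q)^3\ge\sqrt\kappa$. Take its sum with a positive spreader that has the appropriate bias and second parameter $\sqrt\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hadamard}}

We begin with an assignment whose squared biases have almost the largest possible sum. Fix a space $V$ with $|V|\ge2/\delta$, representatives $v_1,\ldots,v_p$ of its one-dimensional subspaces, and an $\ell$-set $T_0\subseteq\F_q$. Define $T(av_i)=aT_0$ for $a\ne0$, and $T(0)=T_0$.

For a uniform $s\in V^*$, let $X=|\{v:s(v)\in T(v)\}|$. Up to an additive constant, $X$ equals $(q-1)\sum_i\mathbf 1[s(v_i)\in T_0]$, and these indicators are pairwise independent. Hence $\Var X=(q-1)^2p\,\theta(1-\theta)=(|V|-1)\sigma^2$, and
\begin{equation}\label{eq:mass}
(1-\theta)^2\sum_{s\in V^*}b_T(s)^2=\frac{\E(X-\theta|V|)^2}{|V|}\ge\frac{\Var X}{|V|}\ge\Big(1-\frac\delta2\Big)\sigma^2.
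\end{equation}

Let $s_1,\ldots,s_M$ be the forms with nonzero bias, and $b_1,\ldots,b_M$ their biases. Choose $\kappa<1$ with $\kappa^M\ge1-\delta/2$. By Proposition \ref{prop:all} we can fix a $\lambda>0$ such that there is a $(\beta_i,\kappa)$-spreader into $V$ with $\beta_i=\lambda b_i$ for every $1\le i\le M$. None of these choices depends on $\eps$. Now put
$$b=\frac{\eps}{1-\theta},\qquad\beta_0=\frac{\lambda b}{\beta_1\cdots\beta_M}.$$
For every small enough $\eps$, Proposition \ref{prop:all} gives a scalar $(\beta_0,\kappa)$-spreader. Apply Lemma \ref{lem:equalize}, in which $B=\lambda b$ and $b_i/\beta_i=1/\lambda$. By \eqref{eq:mass}, we obtain at least
$$\frac{\kappa^M}{b^2}\sum_{i=1}^Mb_i^2\ge\Big(1-\frac\delta2\Big)^2\frac{\sigma^2}{\eps^2}\ge(1-\delta)\frac{\sigma^2}{\eps^2}$$
forms of bias at least $b$, that is, of agreement at least $\theta+\eps$.\qed

\section{The list size of linear codes over a fixed field}\label{sec:fixed}

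\subsection{Matching lower and upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Apply Theorem \ref{thm:hadamard} with $\delta/4$ in place of $\delta$ and $(1+\delta/4)\eps$ in place of $\eps$. The number of forms with agreement at least $\theta+(1+\delta/4)\eps$ is at least
$$\frac{1-\delta/4}{(1+\delta/4)^2}\cdot\frac{\sigma^2}{\eps^2}>(1-\delta)\frac{\sigma^2}{\eps^2}\ge L.$$
Keep $N=L+1$ of them and apply Lemma \ref{lem:transfer} with $\xi=\delta\eps/4$. It bounds the dimension by $48(L+1)/(\delta\eps)^2$, and $L+1\le\sigma^2/\eps^2$ when $\eps$ is small.
\end{proof}

For part (b) we use symmetrization, the Sudakov--Fernique inequality, and the standard bound on the maximum of finitely many Gaussian variables (see \cite[Chapters 6 and 7]{Ver18}).

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $R=\delta^2\eps^2/(256\sigma^2\ln q)$, $k=\lceil Rn\rceil$ and $N=L+1$. Since $\sigma\ge1-\theta>\eps$, we have $R<1$. For $a\in\F_q$ let $e_a\in\mathbb R^{\F_q}$ be the indicator vector of $a$ minus the constant vector $1/q$. For an $N$-set $X\subseteq\F_q^k$ and $g\in\F_q^k$, put
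$$p_X(g)=\frac1N\sum_{x\in X}e_{x\cdot g}.$$
We have $\langle e_a,e_{a'}\rangle=\mathbf 1[a=a']-1/q$, and $\Pr_g[x\cdot g=x'\cdot g]=1/q$ for $x\ne x'$. Therefore
\begin{equation}\label{eq:second}
\E_g\|p_X(g)\|_2^2=\frac{1-1/q}{N}.
\end{equation}
The entries of $p_X(g)$ sum to zero. So for every $\ell$-set $S\subseteq\F_q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\frac{|\{x\in X:x\cdot g\in S\}|}{N}=\theta+\langle p_X(g),\mathbf 1_S-\theta\mathbf 1\rangle\le\theta+\sqrt{\ell(1-\theta)}\,\|p_X(g)\|_2.
\end{equation}

Choose the columns $g_1,\ldots,g_n\in\F_q^k$ of a generator matrix independently at random, and let $Y=\max_X\frac1n\sum_j\|p_X(g_j)\|_2$. By \eqref{eq:second} and symmetrization with independent standard normal variables $\gamma_j$,
$$\E Y\le\sqrt{\frac{1-1/q}{N}}+\frac{\sqrt{2\pi}}{n}\,\E\max_X\sum_{j=1}^n\gamma_j\|p_X(g_j)\|_2.$$
Condition on the columns. Since $\big|\|p\|_2-\|p'\|_2\big|\le\|p-p'\|_2$, the Sudakov--Fernique inequality bounds the last expectation by $\E\max_X\sum_j\langle\Gamma_j,p_X(g_j)\rangle$, where the $\Gamma_j$ are independent standard Gaussian vectors. Each of these sums is an average of some of the $q^k$ variables $\sum_j\langle\Gamma_j,e_{x\cdot g_j}\rangle$, which are centered Gaussians of variance $n(1-1/q)$. The expected maximum is thus at most $\sqrt{2n(1-1/q)k\ln q}$, and
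$$\E Y\le\sqrt{1-1/q}\,\Big(N^{-1/2}+2\sqrt{\pi(k/n)\ln q}\Big).$$

The matrix has rank $k$ with probability $1-o(1)$, and $Y\ge0$. So some matrix of rank $k$ has $Y\le(1+o(1))\E Y$. Consider any $N$ codewords of the code it generates and any sets $S_1,\ldots,S_n$, which we may enlarge to have size $\ell$. By \eqref{eq:cs}, the average over these codewords of the fraction of $j$ with $c_j\in S_j$ is at most
$$\theta+\frac{\sigma}{\sqrt N}+2\sigma\sqrt{\pi R\ln q}+o(1)\le\theta+\frac{\eps}{\sqrt{1+\delta}}+\frac{\sqrt\pi}{8}\delta\eps+o(1).$$
As $(1+\delta)^{-1/2}\le1-\delta/4$ and $\sqrt\pi/8<1/4$, this is less than $\theta+\eps$ for large $n$. Hence one of the $N$ codewords misses the sets in more than $rn$ coordinates.
\end{proof}

\subsection{Comparison with nonlinear codes}

\begin{proof}[Proof of Corollary \ref{cor:ratio}]
In the setting of Theorem \ref{thm:RYZ}, let $N_a$ be the number of occurrences of the symbol $a$. Let $Z\in\mathbb R^{\F_q}$ be a standard Gaussian vector, and let $Z'$ be its projection on the vectors with sum zero. By the central limit theorem, $\big((N_a-N/q)/\sqrt{N/q}\big)_a$ converges in distribution to $Z'$, and its second moments are bounded. The sum of the $\ell$ largest entries of $Z'$ has expectation $\mu_{q,\ell}$. Hence
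$$a_N=\theta+\frac{\mu_{q,\ell}+o(1)}{\sqrt{qN}}.$$
Theorem \ref{thm:RYZ} now gives $\Lambda(q,\ell,1-\theta-\eps)=(1+o(1))\mu_{q,\ell}^2/(q\eps^2)$, and the value of the limit follows from Theorem \ref{thm:main}.

As in \eqref{eq:cs}, we have $\mu_{q,\ell}\le\sqrt{\ell(1-\theta)}\,\E\|Z'\|_2$. Since $\|Z'\|_2$ is not constant, $(\E\|Z'\|_2)^2<\E\|Z'\|_2^2=q-1$. Thus $\mu_{q,\ell}^2<\ell(1-\theta)(q-1)=q\sigma^2$. For $\ell=1$ use $\sigma=1-1/q$, together with $\mu_{2,1}=1/\sqrt\pi$ and $\mu_{q,1}=(1+o(1))\sqrt{2\ln q}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:capacity}]
Write $r=1-\theta-\eps$. Taylor expansion of $D$ gives
$$\capa(r)=(1+o(1))\frac{\eps^2}{2\theta(1-\theta)\ln q}=(1+o(1))\frac{(q-1)\eps^2}{2\sigma^2\ln q}.$$
Take $L=\lfloor(1-\delta)\sigma^2/\eps^2\rfloor$. By Theorem \ref{thm:main}(a), linear codes with this list size have bounded size. On the other hand,
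$$\frac1L\log_q\binom q\ell=\frac{1+o(1)}{1-\delta}\cdot\frac{2\ln\binom q\ell}{q-1}\cdot\capa(r).$$
This is less than $(1-c)\capa(r)$ if first $\delta$ and then $\eps$ are taken small enough, and Lemma \ref{lem:random} supplies the required codes. The last assertion follows from the same estimate, since $2\ln q<q-1$ for $q\ge4$.
\end{proof}

\section{Polynomial gaps over large fields}\label{sec:large}

In this section we apply Lemma \ref{lem:transfer} with $V=\F_q^2$, through the following observation.

\begin{lemma}\label{lem:lines}
Let $Y(z)\subseteq\F_q$, for $z\in\F_q$, be sets of size at most $\ell$. Suppose that $N$ distinct polynomials $f$ of degree at most one each satisfy $f(z)\in Y(z)$ for at least $t$ values of $z$. Then $N$ distinct forms have agreement at least $(1-1/q)t/q$ with some $\ell$-assignment on $\F_q^2$.
\end{lemma}
\begin{proof}
Choose $T$ so that $T(\lambda,z)\supseteq\lambda Y(z/\lambda)$ whenever $\lambda\ne0$, and associate with $f(z)=az+b$ the form $az+b\lambda$.
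\end{proof}

\subsection{The field size needed for small lists}

We need subsets of an arbitrary finite field that behave like intervals of integers.

\begin{lemma}\label{lem:intervals}
There are sets $I_x\subseteq\F_q$, for real $1\le x\le q$, such that $x\le|I_x|<2x$ and $|I_x+I_x|\le2|I_x|$, and such that $I_x\cdot I_y\subseteq I_{4xy}$ whenever $4xy\le q$.
\end{lemma}
\begin{proof}
Let $q=p^e$ with $p$ prime, and $\F_q=\F_p[\omega]$. For $0\le t<e$ and $1\le H\le p$, let $I(t,H)$ be the set of all $\sum_{i\le t}a_i\omega^i$ with $a_i\in\F_p$ and $a_t\in\{0,\ldots,H-1\}$. These sets form a chain under inclusion. The size of $I(t,H)$ is $Hp^t$, and its sumset is at most twice as large. Given $x$, choose $t<e$ with $p^t\le x\le p^{t+1}$, and put $I_x=I(t,\lceil x/p^t\rceil)$. Then $x\le|I_x|<2x$.

If $I_x=I(t,H)$, $I_y=I(t',H')$ and $4xy\le q$, then $t+t'<e$ and $I_x\cdot I_y\subseteq I(t+t',\min\{HH',p\})$. The last set has fewer than $4xy$ elements, so it is contained in $I_{4xy}$.
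\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Put $x=8\alpha q$ and $y=2^{-13}\ell/(\alpha^2q)$. The assumptions give $x\ge8\ell$, $y\ge1$ and $4xy=\ell/(256\alpha)\le q$. Let
$$A=I_x,\qquad U=I_{4xy}+I_{4xy}.$$
Then $|A||U|\le32x^2y=\ell q/4$. For $m\in I_y$ and $c\in I_{4xy}$, the {\it line} $\{(a,ma+c):a\in A\}$ lies in the grid $A\times U$. There are at least $4xy^2=2^{-21}\ell^2/(\alpha^3q)$ such lines.

Choose $\gamma\in\F_q$ at random, and map the grid to $\F_q$ by $\varphi(a,u)=a+\gamma u$. Call a point {\it crowded} if its fiber under $\varphi$ has more than $\ell$ points. Two distinct points have the same image with probability at most $1/q$. By Markov's inequality, a given point is crowded with probability at most $|A||U|/(q\ell)\le1/4$. Call a line {\it useful} if at most half of its points are crowded. By Markov's inequality again, a given line is useful with probability at least $1/2$. Fix $\gamma$ for which at least half of the lines are useful. There are then more than $L$ useful lines.

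We have $\gamma\ne0$, since otherwise every fiber would contain $|U|>\ell$ points. Likewise $1+\gamma m\ne0$ for each useful line, since otherwise its $|A|>\ell$ points would lie in one fiber. Let $Y(z)$ be the set of first coordinates of the uncrowded points in $\varphi^{-1}(z)$, so that $|Y(z)|\le\ell$. With a useful line associate the polynomial
$$f_{m,c}(z)=\frac{z-\gamma c}{1+\gamma m}.$$
These polynomials are distinct because $\gamma\ne0$. Moreover, $f_{m,c}(\varphi(a,ma+c))=a$. So $f_{m,c}(z)\in Y(z)$ for at least $|A|/2\ge4\alpha q$ values of $z$. By Lemma \ref{lem:lines} there are $L+1$ forms with agreement at least $2\alpha$, and Lemma \ref{lem:transfer} with $\xi=\alpha$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:alphabet}
Let $q$ be a prime power and $\ell/q<\alpha<1$.
\begin{enumerate}
\item If $K\ge1$ and $\Llin(q,\ell,1-\alpha)\le K\ell/\alpha$, then $q\ge2^{-22}\ell/(K\alpha^2)$.
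\item If $q>4\ell/\alpha^2$, then $\Llin(q,\ell,1-\alpha)\le2\ell/\alpha$.
\item If $\gamma\in(0,1]$, $\alpha$ is small enough in terms of $\gamma$, and $q\ge\ell/\alpha^{1+\gamma}$, then $\Lambda(q,\ell,1-\alpha)\le3\ell/(\gamma\alpha)$.
\end{enumerate}
\end{corollary}

The last two items are standard, and are included for comparison.

\begin{proof}
For the first item, either $\alpha>2^{-7}\sqrt{\ell/q}$, so that $q>2^{-14}\ell/\alpha^2$, or Theorem \ref{thm:large} gives $K\ell/\alpha\ge2^{-22}\ell^2/(\alpha^3q)$.

For the second item, the Gilbert--Varshamov bound gives linear codes of positive rate in which two distinct codewords agree in at most $\alpha^2n/(4\ell)$ coordinates. Suppose that $N$ codewords each meet the sets $S_1,\ldots,S_n$ in at least $\alpha n$ coordinates. Let $N_{j,a}$ of them have the symbol $a$ in coordinate $j$. Then
$$\sum_{a\in S_j}N_{j,a}\le\ell+\Big(\ell\sum_aN_{j,a}(N_{j,a}-1)\Big)^{1/2}.$$
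Averaging over $j$ and using concavity, we get $\alpha N\le\ell+\alpha N/2$.

For the third item, $\theta\le\alpha^{1+\gamma}$ implies $\ln(\alpha/\theta)\ge\frac\gamma2\ln(1/\theta)$. Hence
$$D(\alpha\|\theta)\ge\alpha\big(\ln(\alpha/\theta)-1\big)\ge\alpha\Big(\frac\gamma2\ln\frac1\theta-1\Big),\qquad\text{while}\qquad\ln\binom q\ell\le\ell\Big(1+\ln\frac1\theta\Big).$$
For small $\alpha$, Lemma \ref{lem:random} therefore gives a positive rate whenever $L+1\ge3\ell/(\gamma\alpha)$.
\end{proof}

\subsection{Square fields and prime fields}

We use the following incidence bound.

\begin{theorem}[Stevens, de Zeeuw \cite{SdZ}]\label{thm:sdz}
There are absolute constants $c_0,C_0>0$ with the following property. Let $p$ be a prime, and suppose that $N^{7/8}<M<N^{8/7}$ and $N^{-2}M^{13}\le c_0p^{15}$. Then $N$ points and $M$ lines in $\F_p^2$ have at most $C_0(NM)^{11/15}$ incidences.
\end{theorem}

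\begin{proof}[Proof of Theorem \ref{thm:arith}]
The bound on $\Lambda$ is the third item of Corollary \ref{cor:alphabet} with $\gamma=1/2$.

\vspace{0.2cm}
{\bf Square fields:} The bound $\Llin(q,1,r)=O(q)$ follows from Theorem \ref{thm:main}(b), in which $\eps$ need not be small. For the lower bound let $q=s^2$, and let $Y(z)=\{\Tr z\}$, where $\Tr$ is the trace from $\F_q$ to $\F_s$. Consider the $q$ distinct polynomials
$$f(z)=(z-z_0)/u,\qquad\text{where }\Tr z_0=0\text{ and }\Tr u=1.$$
For $a\in\F_s$ and $z=z_0+au$ we have $f(z)=a=\Tr z$. By Lemma \ref{lem:lines} there are $q$ forms with agreement at least $(1-1/q)/s\ge\frac3{4s}$. Lemma \ref{lem:transfer} with $\xi=\frac1{4s}$ shows that linear $(r,q-1)$ list-decodable codes have dimension less than $48q^2$. Hence $\Llin(q,1,r)\ge q$.

\vspace{0.2cm}
{\bf Prime fields:} Let $N=\lceil C_1q^{7/8}\rceil$, where $C_1>1$ satisfies $C_0C_1^{-4/15}\le1/8$, and let $q$ be a large prime. For an $N$-set $X\subseteq\F_q^k$ and $g\in\F_q^k$, put
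$$m_X(g)=\frac1N\max_{a\in\F_q}|\{x\in X:x\cdot g=a\}|.$$
We claim that $\E_gm_X(g)\le\frac1{4\sqrt q}$. Choose $g,g'$ independently at random, and let $P$ be the image of $X$ under $x\mapsto(x\cdot g,x\cdot g')$. Then $\E(N-|P|)\le\binom N2q^{-2}\le1$. For each $t\in\F_q$, choose a line of the form $\{(z,z'):z+tz'=a\}$ that contains the images of as many elements of $X$ as possible. These $q$ lines are distinct. After enlarging $P$ to $N$ points, Theorem \ref{thm:sdz} with $M=q$ gives
$$N\sum_{t\in\F_q}m_X(g+tg')\le C_0(Nq)^{11/15}+q(N-|P|).$$
Each $g+tg'$ is uniform, so
$$\E_gm_X(g)\le C_0(Nq)^{-4/15}+\frac1N\le\frac1{8\sqrt q}+\frac1N\le\frac1{4\sqrt q},$$
as claimed.

Now choose the columns $g_1,\ldots,g_n$ of a generator matrix independently at random, with $k=\lfloor n/(16qN\ln q)\rfloor$. For a fixed $X$, Hoeffding's inequality shows that $\frac1n\sum_jm_X(g_j)\ge\frac1{2\sqrt q}$ has probability at most $e^{-n/(8q)}$. There are at most $q^{kN}\le e^{n/(16q)}$ sets $X$. So with probability $1-o(1)$ this happens for no $X$, and the matrix has rank $k$. The resulting codes have positive rate and are $(r,N-1)$ list-decodable.
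\end{proof}

\end{document}
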